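# MMD-Bayes Credible Sets: The Price of Valid Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The MMD-Bayes posterior is consistent and robust as soon as its temperature is large enough, but its credible intervals need not cover the true parameter. We ask whether a good choice of kernel can make them valid over a whole model, and how long they must then be. In every regular model, a single kernel and a single temperature give coverage arbitrarily close to nominal on a compact parameter set. We then determine the smallest possible inflation of the posterior variance, over all kernels, in Gaussian models. On the real line it is exactly $2\pi/(3\sqrt3)$ for the mean and twice as much for the scale. In dimension $d$, when standard deviations range over a factor $R$, it is of order $R^{\min(d-1,4)}$, divided by $\log R$ when $d=5$. A log-uniform mixture of Gaussian kernels is optimal in all these cases. If the temperature is tuned by an oracle, the inflation stays bounded in $R$, but is of order $(4/3)^{d/2}$.

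## 1. Introduction

Generalized Bayesian inference replaces the negative log-likelihood by a loss (Bissiri et al., 2016). Chérief-Abdellatif and Alquier (2019) proposed the squared Maximum Mean Discrepancy (MMD) for this purpose. They proved that the resulting posterior and its variational approximations concentrate at rate $n^{-1/2}$ and resist misspecification. Their guarantee holds for every sufficiently large temperature, so it does not say whether the spread of the posterior is meaningful.

The source of the difficulty is well understood. A generalized posterior is asymptotically Gaussian, and its covariance usually differs from the sampling covariance of its centre (Chernozhukov and Hong, 2003; Miller, 2021; Pacchiardi et al., 2024). The usual remedies tune the temperature (Lyddon et al., 2019; Syring and Martin, 2019), correct the loss with an estimated matrix (Ribatet et al., 2012; Frazier et al., 2023), or resort to the bootstrap (Dellaporta et al., 2022). The closest work on the role of the kernel is Briol et al. (2019), who study the variance of the minimum MMD estimator in Gaussian location and scale models, for Gaussian kernels and their mixtures.

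In this paper, we treat the kernel as an infinite-dimensional tuning parameter and ask: *among all kernels and temperatures whose credible intervals are valid throughout the model, which give the shortest intervals, and how short are they?* To our knowledge this optimization has not been considered before. We show that calibration through the kernel is always possible on compact sets, and we compute the price of validity in Gaussian models. The lower bounds assume no invariance or smoothness of the kernel. The price comes from the use of the posterior, since with the unbounded kernel $(1+x^\top y)^2$ the minimum MMD estimator is the Gaussian maximum likelihood estimator. The proofs are given in the appendices.

## 2. Framework and definitions

We observe i.i.d. variables $X_1,\dots,X_n$ in $\mathbb R^d$, drawn from a member of a model $\{P_\theta,\ \theta\in\Theta\}$, where $\Theta\subset\mathbb R^q$ is open. We write $Pf=\int f\,dP$, and $A[w]=w^\top Aw$ for a symmetric matrix $A$. The prior has a bounded, continuous and positive density $\pi$. The following condition is assumed throughout.

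***Regularity condition:*** *$P_\theta$ has a Lebesgue density $p_\theta$, the map $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable in $L^2$, and the Fisher information $\mathcal I(\theta)$ is invertible. Moreover, weak convergence of $P_{\theta_j}$ to $P_\theta$ implies $\theta_j\to\theta$.*

A kernel is *admissible* if it is bounded, continuous and integrally strictly positive definite on finite signed measures, and if its MMD $\mathbb D_k$ metrizes weak convergence. Gaussian kernels and their scale mixtures are admissible (Simon-Gabriel et al., 2023). So is the sum of an admissible kernel and a bounded continuous positive semidefinite one. Kernels never depend on $n$ or on the data. With $\hat P_n$ the empirical measure, the MMD-Bayes posterior is
$$\pi_n^\beta(d\theta)\propto\exp\big(-\beta\,\mathbb D_k^2(P_\theta,\hat P_n)\big)\,\pi(\theta)\,d\theta .$$

When $\beta\sim\lambda n$, only the product $\kappa=2\lambda k$ matters, and we call it the kernel from now on. Let $\mu_\theta$ be the mean embedding of $P_\theta$ in the RKHS of $\kappa$, and define
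$$v_\theta=\nabla\mu_\theta=\int\kappa(\cdot,y)\nabla p_\theta(y)\,dy,\qquad J(\theta)=\int v_\theta\nabla p_\theta^\top,\qquad V(\theta)=\mathrm{Cov}_\theta\big(v_\theta(X)\big).$$
For $w\neq0$ we have $J[w]=\|w^\top\nabla\mu_\theta\|^2>0$. As $J$ is the covariance between $v_\theta$ and the score,
$$J[w]^2\le V[w]\,\mathcal I[w].\tag{2.1}$$

The next statement is of a standard type (see the references above). We include a short proof under our assumptions.

**Proposition 1.** *Let the data be drawn from $P_\theta$. If $\beta/n\to\lambda\in(0,\infty)$ in probability, then*
$$\big\|\pi_n^\beta-\mathcal N(\hat\theta_n,J^{-1}/n)\big\|_{TV}\to0$$
*in probability, where $\sqrt n(\hat\theta_n-\theta)$ converges in law to $\mathcal N(0,J^{-1}VJ^{-1})$. If $\beta/n\to\infty$, then equal-tailed credible intervals of any fixed level for $w^\top\theta$, $w\ne0$, have coverage tending to $0$.*

The prior mass condition of Chérief-Abdellatif and Alquier (2019) reads $\beta\ge n\log(1/\pi(\mathcal B_n))$, where $\mathcal B_n$ is an MMD-ball of radius $n^{-1/2}$. It forces $\beta/n\to\infty$, and therefore zero asymptotic coverage. We work instead with $\beta=\lambda n$. Their robustness bound survives in this regime, as their proof gives it with the remainder $14/n+2\beta^{-1}\log(1/\pi(\mathcal B_n))=O(n^{-1}\log n)$.

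By Proposition 1, the credible intervals of all linear functionals have at least their nominal asymptotic coverage if and only if $V\preceq J$.

***Coverage conditions:*** *A kernel is valid on $K\subset\Theta$ if $V\preceq J$ on $K$. It is $\delta$-calibrated on $K$ if $(1-\delta)J\preceq V\preceq J$ on $K$.*

The squared length of the interval for $w^\top\theta$, divided by that of an efficient interval, tends to $J^{-1}[w]/\mathcal I^{-1}[w]$. We define the *price* of a compact set $K$ as
$$\mathsf P(K)=\inf_{\kappa\text{ admissible, valid on }K}\ \sup_{\theta\in K}\ \max_{w\ne0}\ \frac{J(\theta)^{-1}[w]}{\mathcal I(\theta)^{-1}[w]}.\tag{2.2}$$
By (2.1), validity implies $J\preceq\mathcal I$, so $\mathsf P(K)\ge1$.

## 3. Calibration in regular models

The equality $V=J$ is a matrix equation at each $\theta$, and a scalar temperature cannot solve it in general. The kernel can, to any accuracy.

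**Theorem 2.** *Let $K\subset\Theta$ be compact and $\delta\in(0,1)$.*

*(i) Some admissible kernel is $\delta$-calibrated on $K$.*

*(ii) Assume that the gradient of every smooth function is a uniform limit on $K$ of gradients $\nabla P_\theta f$, with $f$ bounded and continuous. Then $\mathsf P(K)$ is unchanged when the infimum is restricted to $\delta$-calibrated kernels.*

The assumption in (ii) holds in every regular location model. Indeed, for small $t$, $P_\theta e^{\mathrm it^\top X}$ is a nonzero multiple of $e^{\mathrm it^\top\theta}$, and differentiating these exponentials at $t=0$ yields all polynomials.

The proof of (ii) makes the centre of the posterior more variable and leaves its width essentially unchanged. It does not improve on a valid kernel, so the quantity of statistical interest is the price itself.

## 4. The price in Gaussian models

We now take $P_\theta=\mathcal N(m,\Sigma)$ with both parameters unknown. Let
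$$K_{R,L}=\{\|m\|\le L,\ R^{-2}I_d\preceq\Sigma\preceq I_d\},\qquad \mathsf P_d(R)=\sup_L\mathsf P(K_{R,L}).$$
By rescaling the data, only the ratio $R$ between the extreme standard deviations matters. We define $\mathsf P_d^{\rm mean}(R)$ in the same way, with the maximum in (2.2) restricted to functionals of $m$. Our upper bounds use multiples of
$$\kappa_\Gamma(x,y)=\int_{1/\Gamma}^{\Gamma}\exp\Big(-\frac{\|x-y\|^2}{\gamma^2}\Big)\frac{d\gamma}{\gamma}.$$
Mixing bandwidths is a common heuristic (Li et al., 2015). Up to an additive constant, $\kappa_\Gamma$ tends to the logarithmic kernel used for testing by Aslan and Zech (2005).

**Theorem 3.** *Let $d=1$ and $\tau=2\pi/(3\sqrt3)$. Then*
$$\sup_R\mathsf P_1^{\rm mean}(R)=\tau,\qquad \sup_R\mathsf P_1(R)=2\tau .$$
*For any $\delta\in(0,1)$, both values are unchanged if only $\delta$-calibrated kernels are allowed. For the kernel $(2/\tau)\kappa_\Gamma$, in the coordinates $(m,\sigma)$, we have locally uniformly as $\Gamma\to\infty$*
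$$J^{-1}\to\sigma^2\,\mathrm{diag}(\tau,\tau),\qquad J^{-1}VJ^{-1}\to\sigma^2\,\mathrm{diag}(\tau,\tau'),\tag{4.1}$$
*where $\tau'=\sum_{l\ge1}\binom{2l}{l}^{-1}<\tau$.*

The best valid intervals are thus about $10\%$ longer than the Bayesian ones for the mean, and $56\%$ longer for the scale. In the original normalization, the kernel in (4.1) is $k=\kappa_\Gamma/(2\log\Gamma)$ with temperature $\beta=(3\sqrt3/\pi)\,n\log\Gamma$.

**Remark 4.** Three complements hold for $d=1$.

(a) A single Gaussian kernel that is valid on $K_{R,L}$ inflates some variance by at least $cR^{4/5}$, whatever its bandwidth and temperature.

(b) No admissible kernel satisfies $V=J$ on a nonempty open set. Hence $\delta=0$ cannot be allowed in Theorems 2(i) and 3.

(c) Take a translation-invariant kernel and a Gaussian prior on $(m,\log\sigma)$. Then the Gaussian mean-field approximation has the same limit as the posterior in Proposition 1. In particular, (4.1) applies to it.

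In higher dimension the price is unbounded.

**Theorem 5.** *For $R\ge2$, up to constants depending only on $d$, the prices are as follows.*

| $d$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\mathsf P_d^{\rm mean}(R)$ | $1$ | $R$ | $R^2/\log R$ | $R^2$ | $R^2$ | $R^2$ |
| $\mathsf P_d(R)$ | $1$ | $R$ | $R^2$ | $R^3$ | $R^4/\log R$ | $R^4$ |

*The kernel $\kappa_\Gamma/(\sqrt{2\pi}\,d)$ is valid at every nondegenerate Gaussian distribution, and attains these orders when $\Gamma$ is large enough.*

The proof rests on a comparison between round and flat Gaussians. Validity at round Gaussians bounds the spectral mass of the kernel in each dyadic shell. A Gaussian that is thin in one direction only sees frequencies near one axis, which make up a fraction of order $r^{1-d}$ of the shell of radius $r$.

## 5. Data-driven temperatures

In practice the temperature is often estimated. Proposition 1 covers every rule for which $\beta/n$ tends in probability to some $\lambda(\theta)\in(0,\infty)$. Multiplying $\kappa$ by $c$ turns $(J,V)$ into $(cJ,c^2V)$, so the best valid multiplier at $\theta$ is $1/\lambda_{\max}(J^{-1}V)$. No such rule can therefore beat the oracle price
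$$\mathsf P_d^{\rm or}=\sup_{K\text{ compact}}\ \inf_{\kappa\text{ admissible}}\ \sup_{\theta\in K}\ \lambda_{\max}(J^{-1}V)\,\lambda_{\max}(J^{-1}\mathcal I).$$

**Theorem 6.** *In the model $\mathcal N(m,\Sigma)$ with $d\ge2$,*
$$\Big(\frac43\Big)^{d/2}\le\mathsf P_d^{\rm or}\le\frac{64}{9}\Big(\frac43\Big)^{d/2}.$$

The upper bound comes from a Gaussian kernel with vanishing bandwidth, that is, from the $L^2$ distance between densities (Basu et al., 1998). Up to an absolute constant, no kernel that has to handle arbitrarily ill-conditioned covariances does better.

## 6. Conclusion

The kernel alone can calibrate MMD-Bayes on compact sets. The price of validity is modest in the univariate normal model. In higher dimension it grows polynomially with the range of the covariance, and tuning the temperature only caps it at a level exponential in $d$.

Our results are asymptotic and concern well-specified models. They do not cover kernels that depend on the data, for instance through a preliminary whitening. It would be interesting to know whether $\delta$-calibration costs more than validity in Gaussian models with $d\ge2$.

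## Appendix A. Proof of Proposition 1 and of Remark 4(c).

Put $t_n=\beta/(\lambda n)$, with $\lambda=1$ in the case $\beta/n\to\infty$. Let
$$\xi_n=\sqrt n(\mu_{\hat P_n}-\mu_\theta),\qquad \Delta_n(h)=\sqrt n(\mu_{\theta+h/\sqrt n}-\mu_\theta).$$
The posterior density of the local parameter $h$ is proportional to $\pi(\theta+h/\sqrt n)e^{t_nL_n(h)}$, where $L_n=\langle\xi_n,\Delta_n\rangle-\|\Delta_n\|^2/2$.

As $\mathbb E\|\xi_n\|^2\le\sup\kappa$, it suffices to work on events $\{\|\xi_n\|\le C_0\}$. The embedding is bounded and differentiable, $J$ is invertible, and convergence in MMD implies convergence of the parameter. Therefore
$$c\min(\|h\|,\sqrt n)\le\|\Delta_n(h)\|\le C\|h\|,\qquad L_n\le C_0^2-\|\Delta_n\|^2/4.\tag{A.1}$$
Let $W_n=\langle\xi_n,v_\theta\rangle$, which converges in law to $\mathcal N(0,V)$. Uniformly on bounded sets,
$$L_n(h)-\big(h^\top W_n-J[h]/2\big)\to0 .$$

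If $t_n\to1$, (A.1) gives a Gaussian envelope on $\{\|h\|\le\sqrt n\}$, and the complement contributes $O(n^{q/2}e^{-c'n})$. Dominated convergence proves the first claim, with $\hat\theta_n=\theta+J^{-1}W_n/\sqrt n$.

Suppose that $t_n\to\infty$. Outside any fixed ball around $J^{-1}W_n$, the function $L_n$ is eventually lower, by a fixed amount, than on a smaller concentric ball. Since $\int\pi(\theta+h/\sqrt n)e^{L_n}dh$ is bounded, the posterior mass outside the first ball tends to $0$. Both endpoints of the interval for $w^\top h$ are then $w^\top J^{-1}W_n+o_P(1)$. This has a nondegenerate Gaussian limit by (2.1), so the probability of covering $0$ vanishes.

For Remark 4(c), $J$ is diagonal by parity, so $\rho_n=\mathcal N(\hat\theta_n,J^{-1}/n)$ belongs to the variational family. By the above, $\log(d\rho_n/d\pi_n^\beta)$ tends to $0$ at each $h$ and is bounded in absolute value by $C(1+\|h\|^2)$. Hence $\mathrm{KL}(\rho_n\|\pi_n^\beta)\to0$. The variational optimum has a smaller divergence, and Pinsker's inequality concludes. ∎

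## Appendix B. Proof of Theorem 2.

We start with a lemma that increases $V$ without changing $J$.

**Lemma 7.** *Let $\kappa$ be admissible, and let $f_1,\dots,f_r,a_1,\dots,a_r$ be bounded continuous functions. There are admissible kernels along which, uniformly on $K$,*
$$J\to J_\kappa,\qquad V\to V_\kappa+\sum_l(P_\theta a_l^2)\,\nabla P_\theta f_l\,\nabla P_\theta f_l^\top .$$

**Proof.** Let $g_l(x)=\sqrt2\,a_l(x)\cos(lNx_1)$ and $\varphi_l=\eta f_l+\eta^{-1}g_l$. Adding $\sum_l\varphi_l(x)\varphi_l(y)$ to $\kappa$ adds $\sum_l\varphi_l\nabla P_\theta\varphi_l$ to $v_\theta$, and adds $\sum_l\nabla P_\theta\varphi_l\nabla P_\theta\varphi_l^\top$ to $J$.

Fix $\eta$ and let $N\to\infty$. The families $p_\theta$, $\nabla p_\theta$ and $v_\theta p_\theta$, $\theta\in K$, are compact in $L^1$, so the Riemann–Lebesgue lemma applies uniformly. First, $\nabla P_\theta g_l\to0$. The new $J$ is thus $J_\kappa+O(\eta^2)+o(1)$, and the new $v_\theta$ is
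$$v_\theta+\sum_l(\eta^2f_l+g_l)\nabla P_\theta f_l+o(1)$$
in supremum norm. Second, $\mathrm{Var}_\theta(g_l)\to P_\theta a_l^2$, while the covariances of $g_l$ with $v_\theta$, with each $f_{l'}$ and with the other $g_{l'}$ tend to $0$. It remains to let $\eta\to0$. ∎

We will also use the following normalization:
$$(1-\epsilon)J\preceq V\preceq(1+\epsilon)J\quad\Longrightarrow\quad\kappa/(1+\epsilon)\text{ is }2\epsilon\text{-calibrated}.\tag{B.1}$$

*(i)* For $w\ne0$, the function $w^\top\nabla p_\theta$ is nonzero in $L^1$. By compactness, there are finitely many bounded continuous $f_l$ such that $W=\sum_l\nabla P_\theta f_l\nabla P_\theta f_l^\top$ is positive definite on $K$. The kernel
$$\eta\sum_lf_l(x)f_l(y)+\eta^2e^{-\|x-y\|^2}$$
has $J=\eta W+O(\eta^2)$ and $V=O(\eta^2)$. Take $\eta$ small, apply Lemma 7 with $a_l=\sqrt\eta$, and use (B.1).

*(ii)* Let $\kappa$ be valid, so that $J-V$ is continuous and positive semidefinite on $K$. Take a fine smooth partition of unity of the form $\sum b^2=1$, and diagonalize $J-V$ at one point of each support. This approximates $J-V$ uniformly by a finite sum of terms $b(\theta)^2ww^\top$.

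We now use the oscillations of Nash (1954). If $\phi_1+\mathrm i\phi_2=N^{-1}b(\theta)e^{\mathrm iNw^\top\theta}$, then
$$\nabla\phi_1\nabla\phi_1^\top+\nabla\phi_2\nabla\phi_2^\top=b^2ww^\top+N^{-2}\nabla b\nabla b^\top .$$
By the assumption, $J-V$ is therefore a uniform limit of finite sums $\sum_l\nabla P_\theta f_l\nabla P_\theta f_l^\top$. Lemma 7 with $a_l=1$ and (B.1) give $\delta$-calibrated kernels whose $J$ is arbitrarily close to $J_\kappa$. ∎

## Appendix C. Reduction to a spectral measure.

This appendix prepares the three lower bounds. We average kernels over a group, as in the Hunt–Stein theorem (Lehmann and Romano, 2005). The kernels need not be uniformly bounded, so we take limits of their Gram matrices. Only boundedness and positive semidefiniteness of each kernel are used.

From now on $\theta=(m,\Sigma)$ and $\theta+z=(m+z,\Sigma)$. The derivatives $\partial_a$, $\partial_e$ and the Laplacian $\Delta$ act on $m$. The derivative of $p_\theta$ with respect to $\Sigma$ in a direction $B$ is
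$$\tfrac12\sum_{a,b}B_{ab}\,\partial_a\partial_bp_\theta .\tag{C.1}$$
For a unit vector $e$, put
$$G_e=\|\partial_e\mu_\theta\|^2,\qquad H_e=\|\partial_e^2\mu_\theta\|^2,\qquad S^{ab}(\theta,\theta')=\langle\partial_a\mu_\theta,\partial_b\mu_{\theta'}\rangle .$$
We write $G_a,H_a$ when $e$ is the $a$-th basis vector, and $V_{11}$ for the entry of $V$ attached to $m_1$. At $\Sigma=sI_d$, put
$$Y_l=s^{l+1}\langle\partial_1\mu_\theta,(-\Delta)^l\partial_1\mu_\theta\rangle,\qquad N_l=4^l\,l!\,(d/2+1)_l ,$$
where $(x)_l=x(x+1)\cdots(x+l-1)$. Note that $Y_0=sG_1$.

**Lemma 8.** *At $\Sigma=sI_d$, we have $\sum_{l\ge0}Y_l^2/N_l\le sV_{11}$.*

**Proof.** If $Q$ is a homogeneous polynomial of degree $j$, then $Q(\partial)p_\theta/p_\theta$ is a combination of Hermite polynomials of degree $j$. Its squared norm in $L^2(P_\theta)$ is $s^{-j}Q(\partial)Q$. Since
$$\Delta_t(\|t\|^{2l}t_1)=2l(2l+d)\|t\|^{2l-2}t_1,$$
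the functions $(-\Delta)^l\partial_1p_\theta/p_\theta$ are centred and orthogonal, with squared norms $s^{-2l-1}N_l$. Their covariances with $\partial_1\mu_\theta(X)$ are $s^{-l-1}Y_l$. The claim is Bessel's inequality. ∎

Let $U=\{(m,\Sigma):s_-I_d\prec\Sigma\prec s_+I_d\}$, where $0\le s_-<s_+\le\infty$, and let $\omega$ be uniform on the unit sphere. Rotations include reflections.

**Lemma 9.** *Consider a sequence of rotation-invariant kernels. Assume that their matrices $S_j$ are uniformly bounded on compact subsets of $U^2$, and that $S_j(\theta+z,\theta'+z)-S_j(\theta,\theta')\to0$ for all $\theta,\theta',z$. Then there is a measure $M$ on $[0,\infty)$ such that, along a subsequence and at every point of $U$,*
$$G_a\to\int\mathbb E\big[\omega_a^2e^{-r^2\Sigma[\omega]}\big]M(dr),\qquad H_1\to\int r^2\,\mathbb E\big[\omega_1^4e^{-r^2\Sigma[\omega]}\big]M(dr),$$
$$Y_l\to\frac{s^{l+1}}dZ_l(s),\qquad\text{where }Z_l(s)=\int r^{2l}e^{-sr^2}M(dr)<\infty .$$

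**Proof.** By (C.1), the function $(m,m',u)\mapsto S_j((m,\Sigma+uI_d),(m',\Sigma'+uI_d))$ solves the heat equation. Interior estimates bound all its derivatives in $(m,m')$ locally, uniformly in $j$, and (C.1) then bounds the derivatives in $(\Sigma,\Sigma')$. A subsequence thus converges locally uniformly, with all derivatives, to a positive semidefinite kernel $S$. This limit is invariant under translations and equivariant under rotations.

By Bochner's theorem,
$$g^a(u,\Sigma):=S^{aa}((u,\Sigma),(0,\Sigma))=\int e^{\mathrm it^\top u}M^a_\Sigma(dt)$$
for a finite measure $M_\Sigma^a$. By (C.1), the derivative of $g^a$ in the direction $B$ is $\sum_{b,c} B_{bc}\partial_b\partial_cg^a$. Taking Fourier transforms shows that $M^a=e^{\Sigma[t]}M^a_\Sigma$ does not depend on $\Sigma$.

The identity $\partial_b\partial'_bS^{aa}=\partial_a\partial'_aS^{bb}$ gives $t_b^2M^a=t_a^2M^b$. Hence $M^a=t_a^2\|t\|^{-2}\sum_bM^b$ away from the origin. By rotation invariance, $\sum_bM^b$ is radial, and all the $M^a$ have the same mass at the origin. Let $M$ be the image of $\sum_bM^b$ under $t\mapsto\|t\|$. The formulas follow by differentiating $g^a$ at $u=0$. ∎

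We keep the letters $G_a,H_1,Y_l$ for the limits. They no longer depend on $m$.

**Lemma 10.** *Let $s_+/s_-=R^2$, and let $A>\mathsf P_d^{\rm mean}(R)$, respectively $A>\mathsf P_d(R)$. There is a measure $M$ such that*
$$\sum_{l\ge0}Y_l(s)^2/N_l\le Y_0(s)\qquad(s_-<s<s_+),\tag{C.2}$$
*and such that $G_1\ge1/(A\Sigma_{11})$ on $U$, respectively $H_1\ge2/(A\Sigma_{11}^2)$ on $U$. In particular, $0\le Y_l\le\sqrt{N_l}$.*

**Proof.** For each $j$, take a kernel that is valid, with inflation at most $A$, on $\overline U\cap\{\|m\|\le2j\}$. The efficient variances of $e^\top m$ and of $\Sigma[e]$ are $\Sigma[e]$ and $2\Sigma[e]^2$. We have $J^{-1}[w]\,J[w']\ge1$ whenever $w^\top w'=1$. Applying this with the directions $(e,0)$ and $(0,ee^\top)$, and using (C.1), we get for all $e$
$$G_e\ge\frac1{A\,\Sigma[e]},\qquad\text{respectively}\qquad H_e\ge\frac2{A\,\Sigma[e]^2}.$$

Replace the kernel by the average of $\kappa(Ox+z,Oy+z)$ over orthogonal matrices $O$ and over $\|z\|\le j$. The displayed inequalities are linear in $\kappa$, and $V[w]\le J[w]$ is a convex constraint. Both are thus preserved for $\|m\|\le j$.

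Since $J\preceq\mathcal I$, the matrix $S$ of the original kernel is bounded by $1/s_-$ for $\|m\|,\|m'\|\le2j$. The same bound holds locally for the average, and a fixed translation changes it by $O(1/j)$. Lemma 9 applies. Lemma 8, the inequality $sV_{11}\le sG_1=Y_0$ and Fatou's lemma give (C.2). The term $l=0$ gives $Y_0\le1$, and the last claim follows. ∎

**Lemma 11.** *Let $R\ge2$, $s_-<R^{-2}$, $s_+>1$ and $\Sigma_R=\mathrm{diag}(R^{-2},1,\dots,1)$. Then $M[0,r]\le3Z_0(r^{-2})$ for $1\le r\le R$. Moreover, $G_1(\Sigma_R)$ for $\nu=2$, and $H_1(\Sigma_R)$ for $\nu=4$, are at most*
$$C_d\int_{[0,R]}(1+r)^{\nu-1-d}M(dr)+C_dR^{1-d}Z_{\nu/2-1}(R^{-2}).$$

**Proof.** The first claim is immediate. Next, $\Sigma_R[\omega]\ge R^{-2}+\frac34(1-\omega_1^2)$, and $\mathbb P(1-\omega_1^2\le u^2)\le C_du^{d-1}$. Therefore
$$\mathbb E\,e^{-r^2\Sigma_R[\omega]}\le C_d(1+r)^{1-d}e^{-r^2/R^2}.$$
Insert this in the formulas of Lemma 9 and split the integrals at $r=R$. ∎

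## Appendix D. Proof of Theorem 3 and of Remark 4(a), (b).

Here $s=\sigma^2$ and $N_l=(2l+1)!$. By the Beta integral,
$$\sum_{l\ge0}\frac{l!^2}{(2l+1)!}=\int_0^1\frac{dx}{1-x(1-x)}=\tau .$$

**Lower bounds.** Let $A$ exceed the supremum under consideration, and apply Lemma 10 for each $R$. Let $\bar Y_l$ be the average of $Y_l$ over $(s_-,s_+)$ with respect to $ds/s$. Since $sY_l'=(l+1)Y_l-Y_{l+1}$,
$$|\bar Y_{l+1}-(l+1)\bar Y_l|\le\frac{\sqrt{N_l}}{2\log R}.$$
Take a sequence $R\to\infty$ along which $\bar Y_0$ converges to some $y$. Then $\bar Y_l\to l!\,y$ for every $l$. By Jensen's inequality the $\bar Y_l$ satisfy (C.2), so Fatou's lemma gives $\tau y^2\le y$.

For the mean, $Y_0=sG_1\ge1/A$, so $A\ge\tau$. For the full price, $Y_1=s^2H_1\ge2/A$, so $A\ge2\tau$.

**Upper bounds.** For a translation-invariant kernel with spectral measure $\Lambda$, we have $Y_l=s^{l+1}\int t^{2l+2}e^{-st^2}\Lambda(dt)$. The function $\partial_m\mu_\theta$ is odd about $m$, and $\partial_\sigma\mu_\theta=\sigma\partial_m^2\mu_\theta$ is even. Parseval's identity in the Hermite basis gives
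$$sJ=\mathrm{diag}(Y_0,Y_1),\qquad sV=\mathrm{diag}\Big(\sum_{l\ge0}\frac{Y_l^2}{(2l+1)!},\ \sum_{l\ge1}\frac{Y_l^2}{(2l)!}\Big).$$
As $\Gamma\to\infty$, the spectral measure of $\kappa_\Gamma$ increases to
$$\int_0^\infty\mathcal N(0,\rho^2)(dt)\,\frac{d\rho}\rho=\frac{dt}{2|t|}.\tag{D.1}$$
For the kernel $(2/\tau)\kappa_\Gamma$, it follows that $Y_l\uparrow l!/\tau$. This proves (4.1), locally uniformly by Dini's theorem. Also $\tau'\le\sum_{l\ge1}2^{-l}=1<\tau$. After multiplication by a constant tending to $1$, the kernel is therefore valid on any given $K_{R,L}$. Since $s\mathcal I=\mathrm{diag}(1,2)$, the upper bounds follow.

**Calibration.** In the coordinates $(m,s)$, the limit of $J-V$ on $K_{R,L}$ has the form $\mathrm{diag}(0,h(s))$. We may take $h$ continuous, nonnegative and compactly supported on $\mathbb R$. By (B.1), it suffices to approximate this matrix by the terms added in Lemma 7.

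For $y>0$, let
$$\zeta=ye^{2\mathrm i\pi/3},\qquad (f_1+\mathrm if_2)(x)=2y^{-2}e^{\zeta x},\qquad a_1(x)^2=a_2(x)^2=e^{xy}h(x/y).$$
We have $P_\theta e^{\zeta X}=e^{\zeta m+\zeta^2s/2}$, whose squared modulus is $e^{-ym-y^2s/2}$. Hence
$$\sum_{l=1}^2\nabla P_\theta f_l\nabla P_\theta f_l^\top=e^{-ym-y^2s/2}\big(\mathrm{diag}(0,1)+O(1/y)\big).$$
By exponential tilting, with $\xi$ standard normal,
$$e^{-ym-y^2s/2}P_\theta a_l^2=\mathbb E\,h\Big(s+\frac{m+\sigma\xi}y\Big),$$
which tends to $h(s)$ uniformly on $K_{R,L}$ as $y\to\infty$. Finally, for fixed $y$, truncating $f_l$ at a high level changes $\nabla P_\theta f_l$ arbitrarily little on $K_{R,L}$. ∎

**Remark 4(a).** For a Gaussian kernel, $Y_1$ is proportional to $u^2(1+2u)^{-5/2}\asymp\min(u^2,u^{-1/2})$, where $u=2s/\gamma^2$. Validity gives $Y_1\le2$, so the worst inflation is at least $\max Y_1/\min Y_1$. Over an interval of values of $u$ whose endpoints have ratio $R^2$, this is at least $cR^{4/5}$. ∎

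**Remark 4(b).** For a bounded kernel, $J$ and $V$ are real-analytic in $(m,\sigma)$. If they agree on an open set, they agree everywhere. However, the reproducing property gives
$$V[w]\le J[w]\ \mathbb E_\theta\|\kappa(X,\cdot)-\mu_\theta\|^2,$$
and the last factor tends to $0$ as $\sigma\to0$, by continuity of $\kappa$. ∎

## Appendix E. Proof of Theorem 5.

Constants depend only on $d$. For $R\ge1$, put
$$\Psi_\nu(R)=R^\nu\Big/\int_{1/2}^R\rho^{\nu-d}\,d\rho .$$
The two rows of the table are the orders of $\Psi_2$ and $\Psi_4$. We have $\Psi_2\le\Psi_4$, and $\Psi_\nu(R')\le C\Psi_\nu(R)$ for $1\le R'\le R$.

**Lower bounds.** Let $R\ge2$ and let $A$ exceed the relevant price at $4R$. Apply Lemma 10 with $s_-=(2R)^{-2}$ and $s_+=4$. It gives $Z_0(s)\le C/s$ and $Z_1(s)\le C/s^2$, so $M[0,r]\le Cr^2$ for $1\le r\le R$.

Summing over dyadic intervals, the bound of Lemma 11 is at most $C\int_{1/2}^R\rho^{\nu-d}d\rho$. On the other hand, Lemma 10 gives $G_1(\Sigma_R)\ge R^2/A$, respectively $H_1(\Sigma_R)\ge2R^4/A$. Thus $A\ge c\Psi_\nu(R)\ge c'\Psi_\nu(4R)$. Ratios smaller than $8$ are covered by the fact that prices are at least $1$.

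**Validity of the kernel.** Let $\Lambda$ be the spectral measure of $\kappa_\Gamma$, and let $f=w^\top v_\theta$. Then $f(x)=\int e^{\mathrm it^\top x}g(t)\Lambda(dt)$ for some $g$ with $\int|g|^2d\Lambda=J[w]$.

By (D.1), each one-dimensional marginal of $\Lambda$ has a density $\ell(r)\le1/(2|r|)$. Conditioning on $t^\top e$, we can write the restriction of $f$ to any line as
$$f(x_0+ue)=\int e^{\mathrm iru}\tilde g(r)\ell(r)\,dr,\qquad\int|\tilde g|^2\ell\le J[w].$$
For $u\sim\mathcal N(0,\sigma^2)$, the covariance of $e^{\mathrm iru}$ and $e^{\mathrm ir'u}$ is $e^{-\sigma^2(r^2+r'^2)/2}(e^{\sigma^2rr'}-1)$. As $|e^x-1|\le e^{|x|}\sqrt{|x|}$, its modulus is at most $\sigma\sqrt{|rr'|}\,e^{-\sigma^2(|r|-|r'|)^2/2}$. With $\psi=|\tilde g|\sqrt\ell$, Schur's test gives
$$\mathrm{Var}\,f(x_0+ue)\le\frac12\iint\psi(r)\psi(r')\,\sigma e^{-\sigma^2(|r|-|r'|)^2/2}\,dr\,dr'\le\sqrt{2\pi}\,J[w].$$
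The Efron–Stein inequality in an eigenbasis of $\Sigma$ yields $V\preceq\sqrt{2\pi}\,d\,J$. Hence $\kappa_\Gamma/(\sqrt{2\pi}\,d)$ is valid.

**Length of the intervals.** For a direction $w=(a,B)$, we have $\mathcal I[w]=\mathcal I_m+\mathcal I_\Sigma$, where $\mathcal I_m=\Sigma^{-1}[a]$ and $\mathcal I_\Sigma=\frac12\mathrm{tr}((\Sigma^{-1}B)^2)$. As $\Gamma\to\infty$, the form $J[w]$ of $\kappa_\Gamma$ increases, locally uniformly, to
$$J_\infty[w]=\int_0^\infty\mathbb E_{t\sim\mathcal N(0,\rho^2I_d)}\Big[\Big((a^\top t)^2+\tfrac14B[t]^2\Big)e^{-\Sigma[t]}\Big]\frac{d\rho}\rho .$$
The weight $e^{-\Sigma[t]}$ has mean $D_\rho=\det(I_d+2\rho^2\Sigma)^{-1/2}$. It tilts the law of $t$ into $\mathcal N(0,C_\rho)$, where $C_\rho=\rho^2(I_d+2\rho^2\Sigma)^{-1}$. Under the tilted law, $\mathbb EB[t]^2\ge2\,\mathrm{tr}((C_\rho B)^2)$.

Let $R^{-2}I_d\preceq\Sigma\preceq I_d$, with smallest eigenvalue $\sigma_1^2$. For $1/2\le\rho\le1/\sigma_1$,
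$$C_\rho\succeq\frac{\rho^2\sigma_1^2}3\,\Sigma^{-1},\qquad D_\rho\ge c\rho^{1-d}.$$
Integrating over this range gives
$$J_\infty[w]\ge\frac{c\,\mathcal I_m}{\Psi_2(1/\sigma_1)}+\frac{c\,\mathcal I_\Sigma}{\Psi_4(1/\sigma_1)}\ge\frac{c'\,\mathcal I_m}{\Psi_2(R)}+\frac{c'\,\mathcal I_\Sigma}{\Psi_4(R)}.$$
Both upper bounds follow by inverting this inequality between quadratic forms. ∎

## Appendix F. Proof of Theorem 6.

**Upper bound.** Take $\kappa=(\pi\gamma^2)^{-d/2}e^{-\|x-y\|^2/\gamma^2}$ and let $\gamma\to0$. Then $v_\theta\to\nabla p_\theta$ uniformly in $x$, and uniformly on compact sets of parameters. In the limit, the product $\lambda_{\max}(J^{-1}V)\lambda_{\max}(J^{-1}\mathcal I)$ is invariant under affine maps of the data. We may thus evaluate it at $\mathcal N(0,I_d)$.

The score in the direction $(a,B)$ is $a^\top x+\frac12(B[x]-\mathrm{tr}B)$. Its second moment under $\mathcal N(0,\rho I_d)$ is
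$$Q_\rho=\rho\|a\|^2+\frac{\rho^2}2\mathrm{tr}(B^2)+\frac{(1-\rho)^2}4(\mathrm{tr}B)^2 .$$
Therefore
$$\mathcal I[w]=Q_1,\qquad J[w]=(4\pi)^{-d/2}Q_{1/2},\qquad V[w]\le(2\pi)^{-d}3^{-d/2}Q_{1/3}.$$
The bound follows from $Q_1\le4Q_{1/2}$ and $Q_{1/3}\le\frac{16}9Q_{1/2}$.

**Lower bound, first step: a convex cone.** Let $A>\mathsf P_d^{\rm or}$ and
$$K_j=\{\|m\|\le2j^2,\ j^{-1}I_d\preceq\Sigma\preceq(1+4j^4)I_d\}.$$
Some kernel has, at each point of $K_j$, a multiplier $c$ with $cV\preceq J$ and $\mathcal I/A\preceq cJ\preceq\mathcal I$. Consequently, whenever $\mathcal I[w]=\mathcal I[w']=1$,
$$J[w]\le A\,J[w'],\qquad\sqrt{V[w]}\le\sqrt A\,J[w].\tag{F.1}$$
These conditions define a convex cone of kernels. By averaging, we may assume that the kernel is rotation-invariant.

**Second step: translations.** If $\mathcal I[w]=1$, an affine change of variables shows that $\partial_w\partial_1p_\theta/p_\theta$ has norm at most $C\sqrt{\mathcal I_{11}}$ in $L^2(P_\theta)$. This function is centred, so (F.1) gives
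$$|\partial_wG_1|=2\Big|\int\partial_1\mu_\theta\ \partial_w\partial_1p_\theta\Big|\le C\sqrt{V_{11}\mathcal I_{11}}\le C\sqrt A\,G_1 .$$
Thus $\log G_1$ has a bounded gradient on $K_j$ for the Fisher metric, with a bound independent of $j$.

Put $F(z)=G_1(z,I_d)$. We can join $(0,I_d)$ to $(z,I_d)$ by raising the covariance to $(1+\|z\|^2)I_d$, moving the mean, and lowering the covariance again. This path has Fisher length $O(\log(2+\|z\|))$. Hence
$$F(z)\le C(1+\|z\|)^CF(0)\quad(\|z\|\le2j^2),\qquad F(z)\ge F(0)/C\quad(\|z\|\le1).$$
The gradient bound and the first part of (F.1) also give $\|S(\theta+z,\theta'+z)\|\le C'F(z)$, for $\theta,\theta'$ in a fixed compact set, $j$ large and $\|z\|\le\frac32j^2$.

Let $\chi_j(z)$ be proportional to $e^{-\|z\|/j}\mathbf 1_{\|z\|\le j^2}$, normalized by $\int\chi_jF=1$, and set
$$\kappa_j(x,y)=\int\kappa(x+z,y+z)\chi_j(z)\,dz .$$
These kernels are rotation-invariant, satisfy $G_1(0,I_d)=1$, and have locally uniformly bounded matrices $S_j$. They satisfy (F.1) on any fixed compact set for $j$ large. A translation by a fixed $h$ changes $S_j$ by at most
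$$C'\int|\chi_j(z-h)-\chi_j(z)|F(z)\,dz\le C'(e^{\|h\|/j}-1)+C''j^{C''}e^{-j},$$
which tends to $0$. Lemma 9 thus applies with $(s_-,s_+)=(0,\infty)$. By Lemma 8 and (F.1), the limit satisfies, for all $s>0$ and $R\ge2$,
$$\sum_{l\ge0}\frac{(s^lZ_l(s))^2}{N_l}\le A\,Z_0(s)^2,\tag{F.2}$$
$$AR^{-2}G_1(\Sigma_R)\ge G_2(\Sigma_R)\ge G_2(I_d)=1.\tag{F.3}$$

**Third step: high frequencies are necessary.** Let $b=(d+1)/2$ and $T_l(\epsilon)=\int_\epsilon^1s^{b+l-1}Z_l(s)\,ds$. We claim that $T_0(\epsilon)\to\infty$ as $\epsilon\to0$.

Otherwise, as $Z_0$ is nonincreasing, we would have $Z_0(s)=o(s^{-b})$ at $0$. Lemma 11 would then give $M[0,r]=o(r^{d+1})$ and $G_1(\Sigma_R)=o(R^2)$, which contradicts (F.3).

**Last step.** Since $Z_{l+1}=-Z_l'$, an integration by parts gives
$$T_{l+1}\ge(b+l)T_l-Z_l(1).$$
By induction, $\liminf_{\epsilon\to0}T_l/T_0\ge(b)_l$. Minkowski's inequality and (F.2) give $\sum_lT_l^2/N_l\le AT_0^2$. By Fatou's lemma and the inequality $(x+\frac12)^2\ge x(x+1)$,
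$$A\ge\sum_{l\ge0}\frac{(b)_l^2}{4^l\,l!\,(d/2+1)_l}\ge\sum_{l\ge0}\frac{(d/2)_l}{4^l\,l!}=\Big(\frac43\Big)^{d/2}.\qquad∎$$
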